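\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\lhs}{\partial C}
\newcommand{\smax}{\overline{\sigma}}
\newcommand{\smin}{\underline{\sigma}}

\title{A Short Proof of the Guarantees for Decentralized Implicit Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution of a constraint-coupled optimization problem can be differentiated one subproblem at a time, up to a correction obtained from a linear coupling system. Fuentes Valenzuela, Brown and Pavone proved that this procedure is well defined and bounded the error of its distributed version. We give short, self-contained proofs of both theorems. First, a single null-vector computation shows that the local KKT matrices, the coupling matrix and every principal submatrix of the coupling matrix are invertible. Second, one inequality between nested neighborhoods in the constraint graph gives the error bound. The proofs use no sensitivity theorem for nonlinear programs, no block inversion formula and no decay theorem for matrix inverses. They also dispense with strict convexity and sharpen the stated rate.
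\end{abstract}

\section{Introduction}

Many large optimization problems consist of small subproblems tied together by shared constraints. Fuentes Valenzuela, Brown and Pavone~\cite{FBP} use this structure to compute derivatives of the solution. Each subproblem is differentiated with the shared multipliers held fixed, and a linear system then accounts for the motion of those multipliers.

Their main theorem~\cite[Theorem 1]{FBP} says that all the Jacobians in this procedure exist, are unique and are invertible. A second theorem~\cite[Theorem 2]{FBP} bounds the error of a distributed solver for the linear system. The solver inverts principal submatrices, and the longest argument in~\cite{FBP} is spent on showing that it can. In this paper, we prove the main theorem directly, in a form that includes these submatrices at no extra cost. We then prove the second theorem as well.

\subsection{Related Work}

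\paragraph{Differentiable Optimization}
The basic sensitivity theorem for nonlinear programs is due to Fiacco~\cite{Fiacco}; see~\cite{Pacaud} for a recent survey. It rests on the nonsingularity of the KKT matrix, which is classically shown by pairing the linearized stationarity condition with the primal part of a null vector~\cite{FM}. Our Lemma~\ref{lem:null} is that computation under a weaker hypothesis. The hypothesis involves componentwise products, a standard device for studying principal minors in complementarity theory~\cite{CPS}.

\paragraph{Decentralized Differentiation}
The proof of the main theorem in~\cite{FBP} applies Fiacco's theorem to the global problem and to each subproblem, and concludes with the Schur determinant formula. Principal submatrices are handled separately, under strict convexity~\cite[Lemmas 1 and 3]{FBP}. That part factors the coupling matrix and proves that a block of an inverse KKT matrix is positive semidefinite, using block inversion, an idempotence calculation and a theorem on products of semidefinite matrices. The method was later applied to power grids in~\cite{Degleris}. We are not aware of a later proof of either theorem.

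\paragraph{Locality}
Exponential decay in inverses of band matrices goes back to Demko~\cite{Demko}, and Demko, Moss and Smith~\cite{DMS} treat a general matrix $M$ through the spectrum of $MM^T$. The error bound in~\cite{FBP} combines the overlap analysis of Shin \textit{et al.}~\cite{Shin20} with their decay theorem~\cite[Theorem 3.6]{Shin22}, which is proved by a Neumann series. We borrow from~\cite{Shin22} the matrix that generates this series, up to the order of $M$ and $M^T$, but use it to compare the norms of one vector on nested sets. Such comparisons are familiar from Saint-Venant principles, and Buchholz and D\"orner~\cite{BD} use one to analyze a finite element Schwarz method.

\subsection{Statement of Contributions and Organization}

The framework and the algorithm are those of~\cite{FBP}, and our contribution lies in the proofs. The main observation is that the classical null-vector computation works whether a coupling constraint is enforced or has its multiplier frozen. Freezing all, none or some of the multipliers yields the three invertibility statements of~\cite{FBP}. Besides elementary linear algebra, we use the implicit function theorem and, only to confirm that the points being differentiated are minimizers, the textbook second order test.

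Section~\ref{sec:DID} recalls the framework and states the main theorem. Section~\ref{sec:dist} does the same for the distributed scheme, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\subsection{Notation}

We write $\partial_x F$ for a partial Jacobian and $D_\theta F$ for a total one. For an index set $S$, $w_S$ consists of the rows of $w$ indexed by $S$. A constraint is \emph{binding} if it holds with equality and \emph{slack} otherwise, so equality constraints are always binding. We set $\lceil a\rceil_+=\max\{\lceil a\rceil,0\}$ and $0^0=1$.

\section{Decentralized Implicit Differentiation}\label{sec:DID}

This section sets up the method of~\cite{FBP}, in notation that treats all constraints alike, and states when it is valid.

\subsection{Problem Statement}

\begin{problem}[Separable constraint-coupled problem]\label{pbm}
\begin{align*}
\begin{array}{ll}
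\min_{x} & \sum_{i=1}^N f_i^0(x_i,\theta_i)\\[2pt]
\textrm{s.t.} & x_i\in\mathcal{C}_i(\theta_i),\quad i=1,\dots,N,\\[2pt]
& \sum_{i=1}^N H_i(x_i,\theta_c)=0,\\[2pt]
& \sum_{i=1}^N F_i(x_i,\theta_c)\le 0.
\end{array}
\end{align*}
\end{problem}

Here $\theta=(\theta_1,\dots,\theta_N,\theta_c)$ is the parameter, and each set $\mathcal{C}_i$ is described by finitely many equalities and inequalities. We list all scalar constraints as $c_j(x,\theta)=0$ or $c_j(x,\theta)\le0$, with multipliers $\mu_j$. Those describing $\mathcal{C}_i$ are \emph{local} and are indexed by $\J_i$. The others are the \emph{coupling} constraints, indexed by $\V_c$, and their multipliers form the vector $p=(\nu,\lambda)$. The Lagrangian is $L=\sum_i f_i^0+\sum_j\mu_jc_j$. For given $(\theta,p)$, \emph{subproblem} $i$ is
\begin{equation*}
\min_{x_i\in\mathcal{C}_i(\theta_i)}\ f_i^0+\nu^TH_i+\lambda^TF_i .
\end{equation*}

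Fix a primal-dual solution $(x^\star,\mu^\star)$ at a parameter $\theta^0$. Unless stated otherwise, derivatives are evaluated at this \emph{base point}. Put $a_j=\nabla_xc_j$ and $Q=\nabla_x^2L$. By separability, $Q$ is block diagonal, and its block $Q_i$ is the Hessian of the Lagrangian of subproblem $i$. The assumptions are numbered as in~\cite{FBP}.

\begin{assumption}[Differentiability]\label{A1}
All objective and constraint functions are $C^2$ in $(x,\theta)$ near $(x^\star,\theta^0)$.
\end{assumption}

\begin{assumption}[First order conditions]\label{A2}
The base point is a KKT point of Problem~\ref{pbm}.
\end{assumption}

\begin{assumption}[Second order conditions for each subproblem]\label{A3}
For each $i$, we have $u_i^TQ_iu_i>0$ whenever $u_i\neq0$ is orthogonal to $\nabla_{x_i}c_j$ for all binding $j\in\J_i$.
\end{assumption}

\begin{assumption}[Linear independence]\label{A4}
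The vectors $a_j$ with $j$ binding are linearly independent.
\end{assumption}

\begin{assumption}[Strict complementarity]\label{A5}
Every binding inequality has $\mu_j^\star>0$.
\end{assumption}

In~\cite{FBP}, the second order condition is written on the critical cone. Under Assumption~\ref{A5}, the critical cone of subproblem $i$ is exactly the subspace in Assumption~\ref{A3}.

\subsection{Differentiation Framework}

Let $\phi_j=c_j$ for an equality and $\phi_j=\mu_jc_j$ for an inequality. With $z_i=(x_i,\mu_{\J_i})$, the KKT equations of Problem~\ref{pbm} split into local and coupling parts:
\begin{align*}
G_i(z_i,p,\theta)&:=\big(\nabla_{x_i}L,\ \phi_{\J_i}\big)=0,\quad i=1,\dots,N,\\
C(x,p,\theta)&:=\phi_{\V_c}=0.
\end{align*}

The method has three steps. First, $G_i=0$ is solved for $z_i=z_i(\theta,p)$, which gives the \emph{local Jacobian}
\begin{equation}\label{eq:local}
\partial_{(\theta,p)}z_i=-(\partial_{z_i}G_i)^{-1}\partial_{(\theta,p)}G_i .
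\end{equation}
Second, the local solutions are substituted into $C$. Set
\begin{gather*}
\Phi(\theta,p)=C(x(\theta,p),p,\theta),\\
\lhs=-\partial_p\Phi,\qquad q=\partial_\theta\Phi .
\end{gather*}
The \emph{coupling Jacobian} $y^\star=D_\theta p$ is found from
\begin{equation}\label{eq:coupling}
\lhs\,y^\star=q,
\end{equation}
which is~\cite[Eq.~(3)]{FBP}. Third, the two are combined:
\begin{equation}\label{eq:total}
D_\theta x_i^\star=\partial_\theta x_i+\partial_px_i\,y^\star .
\end{equation}

\subsection{Conditions for validity}

The following theorem contains~\cite[Theorem 1]{FBP}, under the same hypotheses. As in the proof given there, invertibility refers to the square matrices in~\eqref{eq:local} and~\eqref{eq:coupling}.

\begin{theorem}[Decentralized implicit differentiation]\label{th:DID}
Under Assumptions~\ref{A1}--\ref{A5}, the following hold.
\begin{enumerate}
\item[(a)] Each $\partial_{z_i}G_i$ is invertible. Near the base point, $G_i=0$ has a unique solution $z_i(\theta,p)$. It is $C^1$ and satisfies~\eqref{eq:local}.
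\item[(b)] The matrix $\lhs$ and all its principal submatrices are invertible.
\item[(c)] Near the base point, the KKT equations of Problem~\ref{pbm} have a unique solution for each $\theta$. It is $C^1$ in $\theta$, and its derivative is determined by~\eqref{eq:local}--\eqref{eq:total}.
\end{enumerate}
The solutions in (a) and (c) give strict local minimizers of the subproblems and of Problem~\ref{pbm}, respectively. For convex problems, they are the unique primal-dual solutions.
\end{theorem}

Appendices~\ref{app:null} and~\ref{app:DID} contain the proof. Part (b) also contains~\cite[Lemma 1]{FBP}. The proof of that lemma in~\cite{FBP} uses linear independence of the slack coupling constraints too, which Assumption~\ref{A4} does not supply. Ours needs only the binding ones.

\textbf{\textit{Remark}:} Lemma 1 and Theorem 2 of~\cite{FBP} assume strict convexity instead of Assumption~\ref{A3}. It is used there in the sense $Q\succ0$, which implies Assumption~\ref{A3}. Nothing is lost under the weaker reading that allows objectives such as $x^4$. Indeed, convexity gives $Q_i\succeq0$, so a vector $u_i$ violating Assumption~\ref{A3} has $Q_iu_i=0$. Then $(u_i,0)$ is a null vector of $\partial_{z_i}G_i$, and formula~\eqref{eq:local}, from which $\lhs$ is built, is undefined.

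\section{Distributed Implicit Differentiation in Graph-Structured Problems}\label{sec:dist}

We next describe how~\cite{FBP} solves~\eqref{eq:coupling} without a central node, and state the error bound.

\subsection{Distributed solution to the coupling system}

Let $\G_b$ be the bipartite graph that joins subproblem $k$ to constraint $j\in\V_c$ when $c_j$ involves $x_k$. For an integer $s$, let
\begin{equation*}
\V_k^s=\{j\in\V_c : d_{\G_b}(j,k)\le 2s+1\},
\end{equation*}
where $d_{\G_b}$ is the graph distance. Every coupling constraint is understood to involve some subproblem. Subproblems involved in no coupling constraint play no role below.

Fix an integer $\omega\ge0$. Take the rows of $\lhs$ indexed by $\V_k^\omega$. Their columns in $\V_k^\omega$ form the matrix $\lhs_k^\omega$, and their remaining columns form $\lhs_{-k}^\omega$. Given the estimate $y^{(t)}$, node $k$ solves
\begin{equation}\label{eq:solve}
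\lhs_k^\omega\,\tilde y_k=q_{\V_k^\omega}-\lhs_{-k}^\omega\,y^{(t)}_{\V_c\setminus\V_k^\omega}.
\end{equation}
Each constraint then averages the values proposed by its $\delta_j$ neighbors:
\begin{equation}\label{eq:average}
y^{(t+1)}_j=\frac1{\delta_j}\sum_{k:\ j\in\V_k^0}(\tilde y_k)_j .
\end{equation}
Together, these steps are the iteration~\cite[Eq.~(11)]{FBP}.

\subsection{Theoretical Guarantees}

By Theorem~\ref{th:DID}(b), each system~\eqref{eq:solve} has a unique solution. Let $\smax_k\ge\smin_k>0$ be the extreme singular values of $\lhs_k^\omega$.\footnote{The wording of~\cite[Theorem 2]{FBP} calls their squares the singular values. We follow~\cite[Theorem 3.6]{Shin22}, from which the bound is taken. The squares must be a misprint. With equality coupling, dividing the objectives by $\tau$ multiplies $\lhs$ by $\tau$ and leaves the error recursion unchanged, yet it would multiply $\alpha$ by the arbitrarily small factor $\sqrt\tau$.} Let $R_k$ be the sum of the absolute values of the entries of $\lhs_{-k}^\omega$. The bandwidth $B_k$ is the largest distance $d_{\G_b}(j,l)$ with $(\lhs_k^\omega)_{jl}\ne0$. Finally, put
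\begin{equation*}
r_k=\frac{\smax_k^2-\smin_k^2}{\smax_k^2+\smin_k^2}\in[0,1).
\end{equation*}

\begin{theorem}[Error of the distributed scheme]\label{th:rate}
Under Assumptions~\ref{A1}--\ref{A5}, the iteration~\eqref{eq:solve}--\eqref{eq:average} satisfies
\begin{equation}\label{eq:rate}
\|y^{(t)}-y^\star\|_\infty\le\beta^t\,\|y^{(0)}-y^\star\|_\infty,
\end{equation}
where
\begin{equation*}
\beta=\max_k\frac{R_k}{\smin_k}\,r_k^{\lfloor\omega/2\rfloor}.
\end{equation*}
In particular, \eqref{eq:rate} holds with $\beta$ replaced by the rate of~\cite[Theorem 2]{FBP},
\begin{equation*}
\alpha=\max_k\frac{R_k\smax_k}{\smin_k^2}\,r_k^{\left\lceil\frac{\omega}{2B_k}-1\right\rceil_+}.
\end{equation*}
\end{theorem}

Appendix~\ref{app:rate} contains the proof and also covers the degenerate case $B_k=0$. When $y$ has several columns, $\|\cdot\|_\infty$ may be either the largest absolute entry or the induced norm.

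The bound gives linear convergence when $\beta<1$. Compared with $\alpha$, each term of $\beta$ saves the condition number $\smax_k/\smin_k$ and has an exponent at least as large. The better exponent could also be extracted from~\cite[Theorem 3.6]{Shin22}, and we do not claim that $\beta$ is optimal.

\section{Conclusion}\label{sec:conclusion}

The guarantees of~\cite{FBP} follow from two elementary facts. The linearized KKT equations stay nonsingular when any set of coupling multipliers is frozen, which validates the method and every local solve. The error of a local solve shrinks by the factor $r_k$ for every two layers of constraints between the boundary and the center, which gives the rate. Neither fact requires a symmetry or definiteness property of the coupling matrix.

\appendices

\section{The null-vector computation}\label{app:null}

Given a direction $(u,v)$ in the variables $(x,\mu)$, a dot denotes the derivative along $(u,v)$ at the base point, with $\theta$ fixed.

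\begin{lemma}\label{lem:null}
Under Assumptions~\ref{A1}--\ref{A5}, suppose that $\dot G_i=0$ for all $i$ and that $v_j\dot C_j=0$ for all $j\in\V_c$. Then $(u,v)=0$.
\end{lemma}

\begin{proof}
For an equality, $\dot\phi_j=a_j^Tu$. For an inequality, $\dot\phi_j=\mu_j^\star a_j^Tu+c_jv_j$, and exactly one of $\mu_j^\star$, $c_j$ is nonzero. So, up to a nonzero factor, $\dot\phi_j$ is $a_j^Tu$ if $j$ is binding and $v_j$ if $j$ is slack.

By hypothesis, $v_j\dot\phi_j=0$ for every $j$, local or coupling. Hence $v_j=0$ for slack $j$, and $v_ja_j^Tu=0$ for all $j$. The stationarity rows of the equations $\dot G_i=0$ read
\begin{equation}\label{eq:stat}
Qu+\textstyle\sum_jv_ja_j=0,
\end{equation}
and multiplying by $u^T$ gives $\sum_iu_i^TQ_iu_i=0$. Every binding local constraint has $\dot\phi_j=0$, that is, $a_j^Tu=0$. Assumption~\ref{A3} therefore forces $u=0$. Now~\eqref{eq:stat} is a linear relation among binding gradients, so $v=0$ by Assumption~\ref{A4}.
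\end{proof}

\section{Proof of Theorem~\ref{th:DID}}\label{app:DID}

\begin{proof}
(a) Extend a null vector of $\partial_{z_i}G_i$ by zeros in all other variables. Along this direction, $\dot G_l=0$ for all $l$ and $v_{\V_c}=0$, so the vector is zero by Lemma~\ref{lem:null}. The implicit function theorem gives the rest of (a).

(b) Let $S\subseteq\V_c$, and suppose that $w$ vanishes outside $S$ while $\lhs\,w$ vanishes on $S$. Move $p$ in the direction $w$ and let the local solutions follow, so that $\dot p=w$ and $\dot z_i=\partial_pz_i\,w$. Then $\dot G_i=0$ for all $i$, and $\dot C=-\lhs\,w$ by the definition of $\lhs$. Thus $w_j\dot C_j=0$ for all $j\in\V_c$, and Lemma~\ref{lem:null} gives $w=0$.

(c) By (a), the KKT equations near the base point are equivalent to $z_i=z_i(\theta,p)$ for all $i$ together with $\Phi(\theta,p)=0$. By (b) and the implicit function theorem, the last equation has a locally unique $C^1$ solution $p(\theta)$, whose derivative solves~\eqref{eq:coupling}. The chain rule applied to $x_i(\theta,p(\theta))$ gives~\eqref{eq:total}.

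It remains to make the routine check that these solutions are minimizers. Near the base point, positive multipliers stay positive and slack constraints stay slack. The equations $\phi_j=0$ then preserve the binding set, the KKT conditions and strict complementarity. Assumptions~\ref{A3} and~\ref{A4} persist too, since unit vectors violating one of them at points tending to the base point would accumulate at a vector violating it there.

The second order test~\cite[Theorem 12.6]{NW} says that a strictly complementary KKT point of a $C^2$ problem is a strict local minimizer if the Hessian of the Lagrangian is positive definite on the vectors orthogonal to all binding gradients. Assumption~\ref{A3} gives this condition for each subproblem and, on summing over $i$, for Problem~\ref{pbm}. In a convex problem, a strict local minimizer is the only minimizer, and Assumption~\ref{A4} makes its multipliers unique.
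\end{proof}

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}

\begin{proof}
For distinct $j,l\in\V_c$, the chain rule gives
\begin{equation*}
(\lhs)_{jl}=-\textstyle\sum_i\partial_{x_i}C_j\;\partial_{p_l}x_i .
\end{equation*}
The first factor vanishes unless $c_j$ involves $x_i$. By~\eqref{eq:local}, the second vanishes unless $c_l$ involves $x_i$. Hence $(\lhs)_{jl}=0$ unless $j$ and $l$ share a subproblem. Fix $k$. It follows that
\begin{equation}\label{eq:locality}
\begin{gathered}
\text{the rows of $\lhs$ and of $(\lhs)^T$ indexed by $\V_k^s$}\\
\text{are supported in $\V_k^{s+1}$.}
\end{gathered}
\end{equation}

The error evolves by a linear map acting on each column separately, so it suffices to treat one column. Write $M=\lhs_k^\omega$, $\varepsilon=y^{(t)}-y^\star$ and $\xi=\tilde y_k-y^\star_{\V_k^\omega}$. Subtracting the corresponding rows of~\eqref{eq:coupling} from~\eqref{eq:solve} gives
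\begin{equation*}
M\xi=-\lhs_{-k}^\omega\,\varepsilon_{\V_c\setminus\V_k^\omega}.
\end{equation*}
Therefore $\smin_k\|\xi\|_2\le\|M\xi\|_1\le R_k\|\varepsilon\|_\infty$. Moreover, by~\eqref{eq:locality}, $M\xi$ vanishes on $\V_k^{\omega-1}$, and so $M^TM\xi$ vanishes on $\V_k^{\omega-2}$.

The symmetric matrix
\begin{equation*}
P=I-\frac{2}{\smax_k^2+\smin_k^2}\,M^TM
\end{equation*}
has its eigenvalues in $[-r_k,r_k]$. Let $\xi^{[s]}$ be $\xi$ with the entries outside $\V_k^s$ set to zero. For $0\le s\le\omega-2$, we have
\begin{equation*}
\xi=P\xi=P\xi^{[s+2]}\quad\text{on }\V_k^s .
\end{equation*}
The first equality holds because $M^TM\xi$ vanishes there, and the second follows from two uses of~\eqref{eq:locality}. Thus
\begin{equation*}
\|\xi^{[s]}\|_2\le r_k\,\|\xi^{[s+2]}\|_2 .
\end{equation*}
Applying this $\lfloor\omega/2\rfloor$ times, starting from $s=0$, gives
\begin{equation*}
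\|\xi^{[0]}\|_\infty\le r_k^{\lfloor\omega/2\rfloor}\|\xi\|_2\le\frac{R_k}{\smin_k}\,r_k^{\lfloor\omega/2\rfloor}\|\varepsilon\|_\infty .
\end{equation*}
By~\eqref{eq:average}, each entry of $y^{(t+1)}-y^\star$ is an average of entries of the vectors $\xi^{[0]}$ belonging to different nodes. Hence $\|y^{(t+1)}-y^\star\|_\infty\le\beta\|\varepsilon\|_\infty$, and~\eqref{eq:rate} follows by induction.

Finally, we compare with $\alpha$ node by node. If $B_k\ge1$, then $\lceil\omega/(2B_k)-1\rceil_+\le\lfloor\omega/2\rfloor$ and $1/\smin_k\le\smax_k/\smin_k^2$, so the $k$th term of $\beta$ is at most that of $\alpha$. If $B_k=0$, the exponent in $\alpha$ needs a convention. For $\omega=0$ we read it as $0$, and the same comparison applies. For $\omega\ge1$, the matrix $M$ is diagonal and $M\xi$ vanishes on $\V_k^0$, so $\xi^{[0]}=0$ and the bound holds even with an infinite exponent.
\end{proof}

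\end{document}
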